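# The Best Possible Accuracy of Local Fokker-Planck Reductions for Conductance-Based Integrate-and-Fire Neurons with Fast Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

The transfer function of a neuron with filtered synaptic input is often computed from a one-dimensional effective Fokker-Planck equation. Becker and Idiart built such an equation for generic conductance-based neurons and suggested that better conditions at threshold and reset would improve it. We determine how much improvement is possible in the limit of fast Gaussian synapses. We allow any coefficients that are independent of threshold and reset, and any threshold value and reset jump that are proportional to the rate and depend only on the position of their own boundary. The error is measured uniformly over an interval of resets and a disjoint interval of thresholds. Assume regular coefficients, a fixed positive refractory period, and a unique slowest channel that is active at the facing ends of the two intervals. We prove that the smallest possible error is $\exp[-(d+o(1))/\sqrt{\tau_1}]$, where $\tau_1$ is the longest synaptic time and $d$ is an explicit distance between the intervals. The result covers any number of multiplicative channels, including NMDA channels. If the refractory period instead shrinks in proportion to the synaptic times, the smallest error for the excitatory-inhibitory neuron with equal synaptic times has exact order $\sqrt{\tau_1}$. In that case no local reduction improves on the order of the white-noise formula.

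## I. Introduction

Mean-field theories connect single neurons to network activity through the transfer function, which gives the firing rate in terms of the input statistics. For white-noise input it follows from a one-dimensional Fokker-Planck equation [1]. Synaptic conductances make the noise colored and multiplicative, and each channel adds a dimension to the problem.

Becker and Idiart [2] used Fox theory [3] to return to one dimension for neurons with several, possibly voltage-gated, channels. Their simulations show discontinuities of the voltage density at threshold and reset. They suggested that the correct boundary conditions for the reduced equation would give a better transfer function. This raises the question of how accurate such an equation can ever be.

Boundary conditions for colored noise have a long history in physics. For one noise source, the boundary layer is described by a half-range expansion in exponentially decaying modes [4–6]. Matched asymptotics then gives the correction of order $\sqrt{\tau_s}$ to the firing rate, where $\tau_s$ is the synaptic time [7,8]. This correction can be written as a threshold value and a reset jump proportional to the rate [9]. The calculation has been extended to short refractory periods and to two additive inputs [10], and to one fluctuating conductance [11]. These firing-rate results are formal and of first order. There is also an exact integral equation for one additive input [12], which retains the noise variable. We know of no earlier lower bound that holds for all choices of coefficients and local boundary conditions.

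Here we prove matching upper and lower bounds for this class as the synaptic times tend to zero. With a fixed positive refractory period, suitable boundary conditions make the error smaller than every power of the synaptic time. If the slowest channel is unique and nondegenerate, we find the exact exponent of the error that no reduction in the class can remove (Theorem 1). With a refractory period comparable to the synaptic times, we show for two linear channels with equal time constants that the square-root error cannot be removed (Theorem 2).

The exponential scale is suggested by the one-channel modes of [4–6]. The main work is to show, for several channels with voltage-dependent coefficients, that the slowest mode is excited at threshold, survives down to the reset, and appears in the rate. We use perturbed test functions [13], a contour shift in the style of [14], and a compactness-and-iteration argument in the style of [15].

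## II. General model

After the diffusion approximation, the neuron of [2] obeys

$$
\frac{dV}{dt}=W(V)+\sum_{i=1}^N h_i(V)\eta_i(t),\qquad
\mathbb E\,\eta_i(t)\eta_j(t')=\frac{\delta_{ij}}{2\tau_i}e^{-|t-t'|/\tau_i},\tag{1}
$$

where the $\eta_i$ are independent Ornstein-Uhlenbeck processes. For mean conductances $\mu_i$, gating functions $s_i$ and noise amplitudes $c_i$,

$$
W=-\frac{V-E_L+\sum_i\mu_is_i(V)(V-E_i)}{\tau_L},\qquad h_i=c_is_i(V)(E_i-V).\tag{2}
$$

When $V$ first exceeds $\theta$, a spike is emitted and $V$ is held at the reset $r$ for a time $\tau_r$. The noise keeps evolving during that time. We take (1) as the exact model and write $T(r,\theta)=1/\nu$ for its stationary mean interspike interval.

We study the limit in which Fox theory is derived. The functions $W,h_i$ are fixed, and

$$
\tau_i=\epsilon^2/\lambda_i,\qquad 1=\lambda_1\le\dots\le\lambda_N,\qquad \epsilon=\sqrt{\tau_1}\to0 .
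$$

Fix $r_1<r_2<\theta_1<\theta_2$. Resets range over $[r_1,r_2]$ and thresholds over $[\theta_1,\theta_2]$. Put

$$
I=[r_1,\theta_2],\qquad D=\tfrac12\sum_ih_i^2,\qquad \kappa=D^{-1/2},\qquad d=\int_{r_2}^{\theta_1}\kappa(V)\,dV .
$$

The special form (2) is not needed in Sec. III. We use only the following.

**Assumption 1.** Possibly after a smooth change of the voltage variable with positive derivative, the functions $W,h_i$ and each of their derivatives are bounded on $(-\infty,\theta_2]$. On that half-line $\inf D>0$, and $\liminf_{V\to-\infty}W>0$.

Both $T$ and $d$ are invariant under the change of variable. In the proofs we use the new variable and extend the coefficients smoothly to $\mathbb R$, keeping them and their derivatives bounded. Sections IV and V verify the assumption for both models of [2].

## III. Mean-field analysis

### A. Local reductions

A *local reduction* predicts the rate $\nu$ by solving

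$$
\widetilde W P-\partial_V(\chi P)=\nu\,\mathbf 1_{V>r}\quad(V\ne r),\qquad \int^\theta P\,dV+\nu\tau_r=1,
$$

$$
P(\theta)=\nu\,j_{\rm th}(\theta),\qquad P(r^+)-P(r^-)=\nu\,j_{\rm re}(r).
$$

The four functions $\widetilde W$, $\chi>0$, $j_{\rm th}$, $j_{\rm re}$ may depend in any way on $W$, $h_i$, $\tau_i$ and $\tau_r$. They are chosen once for all pairs $(r,\theta)$. Some restriction of this kind is necessary, since boundary data that depend jointly on $r$ and $\theta$ can be fitted to any rate.

The class includes the Fox equation with $P(\theta)=0$ whenever its diffusion coefficient is positive. It also includes the effective time-constant version of that equation and the boundary corrections of [9,10].

Let $p>0$ be the zero-flux solution, assumed integrable at the lower end of the domain, and let $F(V)=\int^Vp$. Since $(P/p)'=-\nu\mathbf 1_{V>r}/(\chi p)$ away from $r$, integration by parts gives

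$$
\frac1\nu=\tau_r+\int_r^\theta\frac{F}{\chi p}\,dV+\frac{Fj_{\rm th}}{p}(\theta)-\frac{Fj_{\rm re}}{p}(r).\tag{3}
$$

The possible predictions are therefore exactly the functions $A(\theta)-B(r)$. The error of the best local reduction is

$$
\mathcal E(\epsilon)=\inf_{A,B}\ \sup_{r\in[r_1,r_2],\ \theta\in[\theta_1,\theta_2]}|T(r,\theta)-A(\theta)+B(r)| .
$$

We will see that $T$ stays between two positive constants. Our results thus hold equally for the error in $\nu$.

**Theorem 1.** *Let Assumption 1 hold, and fix $\tau_r>0$.*

*(a) Uniformly in $r$ and $\theta$,*

$$
|T(r,\theta)-T(r,\theta_1)-T(r_2,\theta)+T(r_2,\theta_1)|\le e^{-(d-o(1))/\epsilon}.\tag{4}
$$

*In particular $\mathcal E\le e^{-(d-o(1))/\epsilon}$. This accuracy is attained by the white-noise equation with boundary functions of size $O(\epsilon)$ and a positive density.*

*(b) Suppose also that $\lambda_i>1$ for all $i\ge2$, and that $h_1(r_2)h_1(\theta_1)\neq0$. Then*

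$$
\lim_{\tau_1\to0}\sqrt{\tau_1}\,\log\mathcal E=-\int_{r_2}^{\theta_1}\sqrt{\frac{2}{\sum_ih_i(V)^2}}\;dV .\tag{5}
$$

The rest of this section proves the theorem. Throughout, $\epsilon$ is small, and $C,c>0$ are constants independent of $\epsilon$ and of the voltages involved. Dependence on further parameters is shown by subscripts.

### B. Fast variables

Set $Y_i=\sqrt{2\tau_i}\,\eta_i$. In the time $s=t/\epsilon^2$, the process $Y$ has generator

$$
\mathcal L=\sum_i\lambda_i(\partial_{y_i}^2-y_i\partial_{y_i}).
$$

Its invariant law is standard Gaussian, and $\langle f\rangle$ denotes the corresponding average. Define

$$
a_i=h_i\sqrt{\lambda_i/2},\qquad b_i=a_i/\lambda_i .
$$

Then $a\cdot b=D$, $a\cdot b'=D'/2$ and $\mathcal L(b\cdot y)=-a\cdot y$.

For a level $z\in I$, let $X=(V-z)/\epsilon$. In the absence of a threshold, $(X,Y)$ has generator

$$
\mathcal G_\epsilon=\mathcal L+v_\epsilon\partial_x,\qquad v_\epsilon(x,y)=a(z+\epsilon x)\cdot y+\epsilon W(z+\epsilon x).
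$$

Let $\sigma=\inf\{s:X_s>0\}$. We call the case $\epsilon=0$ the *frozen* system. There $X+b\cdot Y$ is a Brownian motion and $Y_s=o(\sqrt s)$, so $\sigma<\infty$ almost surely.

We work in the space $\mathcal B$ of Borel functions of $y$ with finite norm $\|f\|$, where

$$
\omega(y)=e^{|y|^2/8},\qquad \|f\|=\sup|f|/\omega,\qquad [f]=\inf_{c\in\mathbb R}\|f-c\| .
$$

Direct calculation gives $\mathcal L\omega\le(C-\frac3{16}|y|^2)\omega\le C'-c\omega$. We will use the standard ergodicity estimate for the Ornstein-Uhlenbeck process,

$$
\|e^{s\mathcal L}f-\langle f\rangle\|\le Ce^{-cs}\|f\|.\tag{6}
$$

For real $k$, put $\Psi_k=e^{kx}\omega(y)$. Since $|v_\epsilon|\le C(1+|y|)$, there are $C_k,R_k$ such that

$$
\mathcal G_\epsilon\Psi_k\le C_ke^{kx}\mathbf 1_{|y|\le R_k}\le C_k\Psi_k .\tag{7}
$$

**Lemma 1.** *For $x\le0$ and small $\epsilon\ge0$, we have $\mathbb E_{x,y}[\omega(Y_\sigma);\sigma<\infty]\le C\omega(y)$.*

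*Proof.* Suppose first that $|y|\le1$. Since $|a|$ is bounded below, there is a path from $y$ to $0$ on $[0,1]$, uniformly bounded in $C^1$, whose scalar product with $a(z+\epsilon x)$ has integral at least $3$. By the Cameron-Martin formula, $Y$ stays in a fixed thin tube around this path with probability at least some $q\in(0,1)$. For small $\epsilon$ this event implies $X_1\ge x+1$ and $|Y_1|\le1$.

Similarly, from $|y|\le R$ the event $\{|Y_1|\le1,\ X_1\ge x-C_R\}$ has probability at least $c_R$. Hence, from every point of $\{-j\le x\le0,\ |y|\le R\}$, the probability of $\sigma\le j+C_R$ is at least $c_Rq^j$, after adjusting constants. By the strong Markov property, the expected time spent in this set before $\sigma$ is at most $C_Rjq^{-j}$.

The number $q$ does not depend on $R$. Choose $k>\log(1/q)$, and then $R=R_k$. Dynkin's formula, (7) and Fatou's lemma bound the expectation in the lemma by

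$$
\Psi_k(x,y)+C\sum_{j\ge1}e^{-k(j-1)}jq^{-j}\le\omega(y)+C'.\qquad\blacksquare
$$

For $V\le z$, define the passage operator

$$
K_{V,z}f(y)=\mathbb E_{(V-z)/\epsilon,\,y}\,f(Y_\sigma).
$$

Write $K^0_x$ for its frozen counterpart started at $x$. Lemma 1 gives $\|K_{V,z}\|,\|K^0_x\|\le C$. Lemma 2 below shows that $\sigma<\infty$, so these operators preserve constants. The strong Markov property gives $K_{V,z}=K_{V,V'}K_{V',z}$ for $V\le V'\le z$.

For fixed $z$, fixed $x<0$ and linear $f$,

$$
K_{z+\epsilon x,z}f(y)\longrightarrow K^0_xf(y)\quad\text{for each }y.\tag{8}
$$

To see this, drive all the systems with the same $Y$. Then $X$ converges locally uniformly to the frozen path. Bulinskaya's lemma [16] states that a process with $C^1$ paths and locally bounded one-time densities almost surely has no tangency to a given level. So the frozen path crosses zero transversally, and $\sigma$ and $Y_\sigma$ converge. Lemma 1 supplies uniform integrability.

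### C. Mean passage time

The white-noise limit has $\chi=D$ and $\widetilde W=W+D'/2$. Its zero-flux solution, and the integrand of (3), are

$$
p_0=D^{-1/2}\exp\int^V\frac WD,\qquad H(V)=\frac1{D(V)p_0(V)}\int_{-\infty}^Vp_0>0 .
$$

The function $H$ satisfies

$$
DH'+(W+D'/2)H=1.\tag{9}
$$

By Assumption 1, $p_0(V')/p_0(V)\le Ce^{-c(V-V')}$ for $V'\le V\le\theta_2$. So $H$ is bounded, and by (9) each of its derivatives is bounded.

Let $m_\theta(V)$ be the mean time, in the original units, to pass from $V$ to $\theta$. We regard it as a function of the initial noise $y$.

**Lemma 2.** *For $\theta\in I$, this mean is finite from every initial state below $\theta$. For $V\le\theta$ in $I$, with the error measured in $\mathcal B$,*

$$
m_\theta(V)=\int_V^\theta H-\epsilon H(V)\,b(V)\cdot y+\epsilon H(\theta)K_{V,\theta}\big(b(\theta)\cdot y\big)+O(\epsilon^2).\tag{10}
$$

*Proof.* The generator in the original time is $\mathcal M=\epsilon^{-2}\mathcal L+(\epsilon^{-1}a\cdot y+W)\partial_V$. Put $u_0=\int_V^{\theta}H$ and $u_1=-Hb\cdot y$. Choose polynomials $u_2,u_3$ in $y$, with zero mean, such that

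$$
\mathcal Lu_2=-1-(a\cdot y)\partial_Vu_1-Wu_0',\qquad
\mathcal Lu_3=-(a\cdot y)\partial_Vu_2-W\partial_Vu_1 .
$$

The first right side is even in $y$ and has zero mean by (9). The second is odd. Both equations are therefore solvable, and the coefficients of the solutions are bounded together with their $V$-derivatives. The function $\tilde u=\sum_{j=0}^3\epsilon^ju_j$ satisfies $|\mathcal M\tilde u+1|\le C\epsilon^2\omega$.

Let $t_\theta$ be the passage time and $t_n=\min(t_\theta,n)$. Since $\mathcal M(\epsilon^2\omega)\le C-c\omega$,

$$
\mathbb E\int_0^{t_n}\omega(Y)\,dt\le C\big(\epsilon^2\omega(y)+\mathbb E\,t_n\big).
$$

Dynkin's formula now gives

$$
\tilde u(V,y)-\mathbb E\,\tilde u(V_{t_n},Y_{t_n})=(1+O(\epsilon^2))\,\mathbb E\,t_n+O(\epsilon^4\omega(y)).
$$

We have $\tilde u\ge-C\epsilon\omega$ below $\theta$. Also $\mathbb E\,\omega(Y_{t_n})\le C\omega(y)$ by Lemma 1 and (6). Hence $\mathbb E\,t_\theta\le C(u_0(V)+\epsilon\omega(y))$.

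It follows that $\int_0^{t_\theta}|\dot V|\,dt$ is integrable, which provides an integrable bound for $u_0(V_{t_n})$. The other terms of $\tilde u$ are uniformly integrable. Letting $n\to\infty$ proves (10). ∎

### D. Boundary-layer modes

Evaluate $a,b,D,\kappa$ at $z$. For $k\in\mathbb C$ and a multi-index $\mathbf n$, let

$$
\phi_{\mathbf n,k}(y)=e^{kb\cdot y}\prod_i\mathrm{He}_{n_i}(y_i-2kb_i),
$$

where $\mathrm{He}_n$ are the Hermite polynomials. Differentiation gives

$$
(\mathcal L+k\,a\cdot y)\,\phi_{\mathbf n,k}=(Dk^2-\mathbf n\cdot\lambda)\,\phi_{\mathbf n,k}.\tag{11}
$$

Let $\mathcal S_z$ be the span of the $\phi_{\mathbf n,\kappa}$ with $\mathbf n\cdot\lambda=1$. Let $\lambda_*\in(1,2]$ be the next value of $\mathbf n\cdot\lambda$. Fix $\gamma>0$ such that $\kappa+\gamma<\kappa\sqrt{\lambda_*}$ throughout $I$.

**Lemma 3.** *There is a constant $C$, independent of $L$, with the following property. For every $L\ge1$, $\epsilon<\epsilon_L$, $z\in I$ and $f\in\mathcal B$, there are $c_f\in\mathbb R$ and $\psi\in\mathcal S_z$ such that $\|\psi\|\le C[f]$ and*

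$$
\|K_{z+\epsilon x,z}f-c_f-e^{\kappa(z)x}\psi\|\le Ce^{(\kappa(z)+\gamma)x}[f],\qquad x\in\{-L,-2L\}.\tag{12}
$$

*For $K^0_x$ the same estimate holds for all $x\le0$.*

*Proof.* After subtracting a constant and rescaling, it suffices to treat $\|f\|\le1$, with $1$ in place of $[f]$.

*Step 1: removing the boundary.* Put $w(x)=K_{z+\epsilon x,z}f$ for $x\le0$, and $w(x)=0$ for $x>0$. Let $\mathcal T_\epsilon$ be the transition operator of $(X,Y)$ over unit time, without threshold. We claim that $g=w-\mathcal T_\epsilon w$ satisfies

$$
\|g(x)\|\le C_ke^{-k|x|}\quad\text{for every }k>0.\tag{13}
$$

For $x\le0$, the Markov property gives $g=\mathbb E[f(Y_\sigma)-w(X_1,Y_1);\sigma\le1]$. Hence

$$
|g|\le C\,\mathbb E[\omega(Y_\sigma);\sigma\le1]\le C_k\Psi_k
$$

by (7). For $x>0$, we have $|g|\le C\,\mathbb E[\omega(Y_1);X_1\le0]\le C_k\Psi_{-k}$. This proves (13).

*Step 2: the frozen equation.* Suppose that $\|u(x)\|\le C$, that $u=0$ for $x>0$, and that $u-\mathcal T_0u=g$ almost everywhere, with $g$ obeying (13). We show that $\mathcal T_0u$ has an expansion of the form (12) for all $x\le0$.

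Take the transform $\hat g(k)=\int e^{-kx}g(x)\,dx$. It is entire and bounded on vertical strips. The transform $G(k)$ of $\mathcal T_0u$ exists for $\operatorname{Re}k<0$ and satisfies

$$
(1-M(k))G(k)=M(k)\hat g(k),\qquad M(k)f(y)=\mathbb E_y[e^{k\xi}f(Y_1)],\qquad \xi=\int_0^1a\cdot Y_s\,ds .
$$

Given $Y_0$ and $Y_1$, the variable $\xi$ is Gaussian. Its mean is $\zeta\cdot(Y_0+Y_1)$ for a fixed vector $\zeta$, and its variance is a constant $\varsigma^2>0$. Thus

$$
M(k)f(y)=e^{k^2\varsigma^2/2}\,\mathbb E_y\big[e^{k\zeta\cdot(y+Y_1)}f(Y_1)\big].
$$

Gaussian integration shows that $M(k)$ maps the unit ball of $\mathcal B$ to locally equicontinuous functions bounded by $C_k\omega e^{-c|y|^2}$. So $M$ is an entire family of compact operators. On vertical strips, $\|M(k)\|\le Ce^{-c(\operatorname{Im}k)^2}$. By the analytic Fredholm theorem [17], an analytic family $1-M(k)$, with $M(k)$ compact, has a meromorphic inverse if it is invertible somewhere. Hence $G$ extends meromorphically to $\mathbb C$.

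Reversibility of $Y$ gives $\langle f_1M(k)f_2\rangle=\langle f_2M(k)f_1\rangle$. By (11) and the Feynman-Kac formula,

$$
M(k)\phi_{\mathbf n,k}=e^{Dk^2-\mathbf n\cdot\lambda}\phi_{\mathbf n,k}.
$$

Polynomials are dense in the Gaussian $L^2$ space. So a function in $\mathcal B$ that pairs to zero with every $\phi_{\mathbf n,k}$ vanishes almost everywhere. It follows that $1-M(k)$ is invertible unless $Dk^2-\mathbf n\cdot\lambda\in2\pi i\mathbb Z$ for some $\mathbf n$.

A nonzero multiple of $2\pi i$ forces $(\operatorname{Re}k)^2\ge\frac12|\operatorname{Im}k^2|\ge\pi\kappa^2$. Therefore the only possible poles of $G$ in the strip $-\kappa/2\le\operatorname{Re}k\le\kappa+\gamma$ are $0$ and $\kappa$.

Each function $(1-e^{Dk^2-\mathbf n\cdot\lambda})\langle\phi_{\mathbf n,k}G(k)\rangle$ is entire. Applying this to the leading Laurent coefficient shows that the pole at $\kappa$ is at most simple. The pole at $0$ is also at most simple, because the boundedness of $u$ gives $G(k)=O(1/|k|)$ as $k\uparrow0$.

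The two residues lie in the kernels of $1-M(0)$ and $1-M(\kappa)$. For real $k$, the $\phi_{\mathbf n,k}$ form an orthogonal basis of the Gaussian $L^2$ space. These kernels are therefore the constants and $\mathcal S_z$, respectively.

Now invert the transform on $\operatorname{Re}k=-\kappa/2$ and move the line to $\operatorname{Re}k=\kappa+\gamma$. This gives

$$
\mathcal T_0u(x)=c_f+e^{\kappa x}\psi+O(e^{(\kappa+\gamma)x}).\tag{14}
$$

On the lines $\operatorname{Re}k=\pm\kappa/2$ and $\operatorname{Re}k=\kappa+\gamma$, the inverse $(1-M)^{-1}$ is bounded uniformly in $z$, by continuity and the decay of $M$. This bounds the remainder uniformly. It also bounds $\psi$, which is a difference of two line integrals. Together with (13), this proves the frozen statement.

*Step 3: passing to small $\epsilon$.* Take any sequences $\epsilon_j\to0$, $z_j\to z$ and $\|f_j\|\le1$. Along a subsequence, $w_j/\omega$ and $g_j/\omega$ converge weak-* in $L^\infty$ to $u/\omega$ and $g/\omega$. We claim that

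$$
\mathcal T_{\epsilon_j}w_j(x)\to\mathcal T_0u(x)\quad\text{in }\mathcal B,\text{ for each }x.\tag{15}
$$

Both sides are bounded by $C\omega e^{-c|y|^2}$, and the right side is continuous. So it suffices to check convergence along sequences $y_j\to y$.

Write $Y$ as its mean path plus a centered process $Y^0$. Put $\xi^0=\int_0^1a(z)\cdot Y^0_s\,ds$ and $Z=\xi^0-\mathbb E[\xi^0\mid Y^0_1]$. Gaussian regression gives

$$
Y_s^0=Z\varphi(s)+\widetilde Y_s,\qquad \varphi(1)=0,\qquad \int_0^1a(z)\cdot\varphi\,ds=1,
$$

with $\varphi$ deterministic and $\widetilde Y$ independent of the nondegenerate Gaussian $Z$.

Condition on $\widetilde Y$. Then $Y^0_1$ is fixed. By smooth dependence of ordinary differential equations on parameters, $X_1$ converges to $Z+\text{const}$ in $C^1_{\rm loc}$ as a function of $Z$. A change of variables shows that its conditional law converges in total variation. Hence so does the law of $(X_1,Y_1^0)$.

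The limit has a Gaussian density, and translations are continuous in $L^1$. The same convergence therefore holds for $(X_1,Y_1)$. Uniform integrability of $\omega(Y_1)$ and weak-* convergence now give (15).

It follows that $u-\mathcal T_0u=g$ almost everywhere, so Step 2 applies. Since $w_j=\mathcal T_{\epsilon_j}w_j+g_j$, equations (13)–(15) give, for each $x\le0$,

$$
\limsup_j\|w_j(x)-c_f-e^{\kappa x}\psi\|\le C_0e^{(\kappa+\gamma)x},\qquad\|\psi\|\le C_0 .
$$

The constant $C_0$ does not depend on the sequences, and $\mathcal S_z$ has a basis that is continuous in $z$. If the lemma failed for some $L$ with $C=2C_0$, a sequence of counterexamples would contradict this estimate. ∎

### E. Transfer function

Lemma 3 gives $[K_{z-\epsilon L,z}f]\le Ce^{-\kappa(z)L}[f]$. Divide an interval $[V,z]\subset I$ into steps of length $\epsilon L$ and one shorter remainder. There are at most $C/(\epsilon L)$ steps, and the exponents form a Riemann sum. Thus

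$$
[K_{V,z}f]\le\exp\Big(-\frac1\epsilon\int_V^z\kappa+\frac{C}{\epsilon L}+CL\Big)[f].
$$

Since $L$ is arbitrary, we obtain, uniformly for $V\le z$ in $I$,

$$
[K_{V,z}f]\le\exp\Big(-\frac1\epsilon\Big(\int_V^z\kappa-o(1)\Big)\Big)[f].\tag{16}
$$

The noise values at successive spikes form a Markov chain. Its operator is $\Pi=QK_{r,\theta}$, where $Q=e^{(\tau_r/\epsilon^2)\mathcal L}$. For any $\tau_r\ge0$, (6) and (16) give $\|\Pi\|\le C$ and $[\Pi f]\le[f]/2$. Hence $\|\Pi^{n+1}f-\Pi^nf\|\le C2^{-n}[f]$, and $\Pi^nf$ converges to a constant. The chain therefore has a unique invariant law $\mu$, with $\mu(\omega)\le C$, and

$$
T(r,\theta)=\tau_r+\mu\big(Q\,m_\theta(r)\big)=\tau_r+\int_r^\theta H+O(\epsilon).\tag{17}
$$

For fixed $\tau_r>0$, (6) also gives

$$
T(r,\theta)=\tau_r+\langle m_\theta(r)\rangle+O(e^{-c/\epsilon^2}).\tag{18}
$$

*Proof of Theorem 1(a).* For $V\le\theta_1$, the strong Markov property gives

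$$
w_\theta(V):=m_\theta(V)-m_{\theta_1}(V)=K_{V,\theta_1}m_\theta(\theta_1).\tag{19}
$$

By (10) and (16), $[w_\theta(r_2)]\le e^{-(d-o(1))/\epsilon}$. Since $w_\theta(r)=K_{r,r_2}w_\theta(r_2)$, the averages $\langle w_\theta(r)\rangle$ and $\langle w_\theta(r_2)\rangle$ differ by at most $C[w_\theta(r_2)]$. With (18), this proves (4).

The prediction $T(r,\theta_1)+T(r_2,\theta)-T(r_2,\theta_1)$ has the form $A(\theta)-B(r)$. By (17), it is realized in (3) by the white-noise coefficients with $j_{\rm th},j_{\rm re}=O(\epsilon)$. Adding the same multiple of $\epsilon$ to $Fj_{\rm th}/p$ and $Fj_{\rm re}/p$ makes $j_{\rm th}$ positive without changing the rate. Then $P>0$ above the reset. Below it, $P/(\nu p_0)=\int_r^\theta(Dp_0)^{-1}+O(\epsilon)>0$. ∎

### F. Amplitude of the slowest mode

Assume now the hypotheses of Theorem 1(b). Then $\mathcal S_z$ is spanned by

$$
\phi_z=e^{\kappa b\cdot y}(y_1-2\kappa b_1),\qquad \mathcal L\phi_z=-\kappa(a\cdot y)\phi_z .
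$$

Gaussian integration gives

$$
\langle\phi_z\rangle=-\kappa b_1e^{\kappa^2|b|^2/2},\qquad
\langle(a\cdot y)\phi_z^2\rangle=2\kappa De^{2\kappa^2|b|^2}>0.\tag{20}
$$

As in the one-channel theory [4,5], we measure the mode with a flux-weighted pairing,

$$
\ell_z(f)=\frac{\langle(a\cdot y)\phi_zf\rangle}{\langle(a\cdot y)\phi_z^2\rangle}.
$$

This is a bounded functional on $\mathcal B$, Lipschitz in $z$, with $\ell_z(\phi_z)=1$. Its numerator equals $-\kappa^{-1}\langle\phi_z\mathcal Lf\rangle$ for polynomial $f$. This gives first $\ell_z(1)=0$ and then $\ell_z(b\cdot y)=0$.

The fields $\partial_{y_i}$ and their brackets with the drift span all directions, because $a\ne0$. By Hörmander's theorem [18], the passage expectations defined above are smooth solutions of $\mathcal G_\epsilon w=0$ strictly below their target level. Testing this equation against $\psi=1$ or $\psi=\phi_z$ gives

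$$
\frac{d}{dx}\langle v_\epsilon\psi w\rangle=\langle(\partial_xv_\epsilon)\psi w\rangle-\langle w\,\mathcal L\psi\rangle .\tag{21}
$$

All derivatives can be placed on the test function, so the bound $|w|\le C\omega$ justifies removing a cutoff in $y$.

**Lemma 4.** *If $h_1(z)\ne0$, then $\ell_z\big(K^0_x(b\cdot y)\big)\ne0$ for every $x<0$.*

*Proof.* After changing the sign of $y_1$, we may assume $a_1>0$. The Milne function

$$
U(x,y)=K^0_x(b\cdot y)-x-b\cdot y
$$

solves $\mathcal G_0U=0$ for $x<0$. We first show that it is monotone.

Let $\sigma_R$ be the first time that $X<-R$, and stop the martingale $X+b\cdot Y$ at $\sigma\wedge\sigma_R$. The stopped martingale is bounded in $L^2$, by (6), Lemma 1 and the reflection of that lemma under $(x,y)\mapsto(-x,-y)$. Hence

$$
x+b\cdot y=-R\,\mathbb P_{x,y}(\sigma_R<\sigma)+\mathbb E_{x,y}\,b\cdot Y_{\sigma\wedge\sigma_R}.
$$

The same bounds give uniform integrability in $R$, so

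$$
U(x,y)=\lim_{R\to\infty}R\,\mathbb P_{x,y}(\sigma_R<\sigma).
$$

Increasing $x$ or $y_1$ raises the whole path of $X$. Therefore $U$ is nonnegative and nonincreasing in both variables. In particular $U(0^-,y)$ exists. It vanishes when $a\cdot y>0$, since then $\sigma\to0$ as $x\uparrow0$. It follows that

$$
\Gamma(y)=-(a\cdot y)\,U(0^-,y)=\max(-a\cdot y,0)\,U(0^-,y)
$$

is nonnegative and nonincreasing in $y_1$.

By (21) with $\psi=1$, the quantity $\langle(a\cdot y)U(x)\rangle$ is constant in $x$. By Lemma 3 its limit as $x\to-\infty$ is $-D$. Thus $\langle\Gamma\rangle=D>0$.

Let $\widetilde{\mathbb E}$ denote expectation when $y$ is Gaussian with mean $\kappa b$ and identity covariance. A nonincreasing function of $y_1$ has nonpositive covariance with $y_1$. Applying this with the other coordinates fixed gives

$$
e^{-\kappa^2|b|^2/2}\langle\Gamma\phi_z\rangle=\widetilde{\mathbb E}\big[\Gamma\,(y_1-2\kappa b_1)\big]\le-\kappa b_1\widetilde{\mathbb E}\,\Gamma<0 .
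$$

So $\ell_z(U(0^-))>0$. By (21) with $\psi=\phi_z$, we have $\ell_z(U(x))=e^{\kappa x}\ell_z(U(0^-))$. Since $\ell_z$ annihilates $x+b\cdot y$, the lemma follows. ∎

### G. Lower bound

*Proof of Theorem 1(b).* Let $w=w_{\theta_2}$ be the function in (19). For large $L$, set

$$
z_j=\theta_1-\epsilon-j\epsilon L,\qquad q_j=e^{-\kappa(z_j)L},\qquad \delta=e^{-\gamma L},
$$

$$
\alpha_j=\ell_{z_j}(w(z_j)),\qquad \Omega_j=[w(z_j)].
$$

Thus $\alpha_j$ is the amplitude of the slowest mode, and $\Omega_j$ measures the whole dependence of $w(z_j)$ on the noise. Let $J$ be the first index with $z_J\le r_2$.

*At the threshold.* By (10) and (16),

$$
\big[m_{\theta_2}(\theta_1)+\epsilon H(\theta_1)b(\theta_1)\cdot y\big]=O(\epsilon^2).
$$

Hence $\Omega_0\le C\epsilon$. By (8), dominated convergence and Lemma 4,

$$
\alpha_0/\epsilon\to-H(\theta_1)\,\ell_{\theta_1}\big(K^0_{-1}(b\cdot y)\big)\ne0.\tag{22}
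$$

In particular $\Omega_0/|\alpha_0|$ is bounded independently of $L$.

*Between threshold and reset.* Use the fast coordinate centered at $z_j$, and subtract a constant from $w$ so that $\|w\|\le C\Omega_j$ for $x\le0$. By (21), the function $\mathcal J(x)=\langle v_\epsilon\phi_{z_j}w\rangle$ satisfies

$$
\mathcal J'=\kappa(z_j)\mathcal J+O_L(\epsilon)\Omega_j\quad\text{on }[-L,0].
$$

Integrate, and use the Lipschitz dependence of $\ell_z$ on $z$. For $\epsilon$ small in terms of $L$, we obtain

$$
|\alpha_{j+1}-q_j\alpha_j|\le C_L\epsilon\,\Omega_j\le q_j\delta\,\Omega_j.\tag{23}
$$

Next apply Lemma 3 at $z_j$ to $f=w(z_j)$, and write $\psi=\beta_j\phi_{z_j}$. Applying $\ell_{z_{j+1}}$ to (12) gives $\alpha_{j+1}=q_j\beta_j+O(q_j\delta\Omega_j)$. Combining this with (23) and (12), we find a constant $C_1\ge1$, independent of $L$, such that

$$
|\beta_j-\alpha_j|\le C_1\delta\,\Omega_j,\qquad
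\Omega_{j+1}\le C_1q_j\big(|\alpha_j|+\delta\,\Omega_j\big).\tag{24}
$$

Choose $\Lambda\ge4C_1$ such that $\Omega_0\le\Lambda|\alpha_0|$ for small $\epsilon$. Then take $L$ so large that $C_1\Lambda\delta\le1/2$. If $\Omega_j\le\Lambda|\alpha_j|$, equations (23) and (24) give

$$
|\alpha_{j+1}|\ge\tfrac12q_j|\alpha_j|,\qquad
\Omega_{j+1}\le2C_1q_j|\alpha_j|\le\Lambda|\alpha_{j+1}|.
$$

By induction, $\Omega_J\le\Lambda|\alpha_J|$ and

$$
|\alpha_J|\ge c\,\epsilon\,2^{-J}\prod_{j<J}q_j\ge c_L\,\epsilon\,\exp\Big(-\frac{d+C/L}{\epsilon}\Big).\tag{25}
$$

*At the reset.* The points $r'=z_{J+1}$ and $r''=z_{J+2}$ belong to $[r_1,r_2]$. Average the two cases of (12) and subtract them:

$$
\langle w(r')\rangle-\langle w(r'')\rangle=\beta_J(q_J-q_J^2)\langle\phi_{z_J}\rangle+O(q_J\delta\,\Omega_J).
$$

By (24), $|\beta_J|\ge|\alpha_J|/2$. By (20) and $h_1(r_2)\ne0$, we have $|\langle\phi_{z_J}\rangle|\ge c$. For large $L$ the first term dominates, so the difference has modulus at least $cq_J|\alpha_J|$.

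By (18), this difference agrees up to $O(e^{-c/\epsilon^2})$ with

$$
\Delta=T(r',\theta_2)-T(r',\theta_1)-T(r'',\theta_2)+T(r'',\theta_1).\tag{26}
$$

The same combination vanishes for every function $A(\theta)-B(r)$, so $\mathcal E\ge|\Delta|/4$. Now (25) gives

$$
\liminf_{\epsilon\to0}\epsilon\log\mathcal E\ge-d-C/L .
$$

Letting $L\to\infty$ and using part (a) proves (5). ∎

## IV. Conductance-Based Integrate-and-Fire Neuron

The first model of [2] has one excitatory and one inhibitory channel, without gating. Its drift $W$ is affine with negative slope, and

$$
h(V)=\big(c_E(E_E-V),\ c_I(E_I-V)\big),\qquad c_E,c_I>0 .
$$

We take $E_I<r_1$ and $\theta_2<E_E$.

### A. Fixed refractory period

Use the variable $\tilde V=-\log(E_E-V)$, which divides every coefficient by $E_E-V$. Since

$$
\frac{E_i-V}{E_E-V}=1+(E_i-E_E)e^{\tilde V},\tag{27}
$$

the new coefficients and their derivatives are bounded below threshold. The excitatory noise coefficient becomes the constant $c_E$, and the drift has a positive limit at $-\infty$. Thus Assumption 1 holds.

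Neither noise coefficient vanishes on $I$. So Theorem 1(a) always applies, and the exact exponent (5) holds for every fixed ratio $\tau_E/\tau_I\ne1$.

### B. Short refractory period

If $\tau_r$ is comparable to the synaptic times, the neuron restarts with part of the fluctuation that caused its last spike. For one additive channel this only shifts the reset, to first order [10]. With two reversal potentials, the mixture of excitation and inhibition in that fluctuation depends on the threshold. A local reduction cannot represent this dependence.

**Theorem 2.** *In the model of this section, let $\tau_E=\tau_I=\epsilon^2$ and $\tau_r=\rho\epsilon^2$, with $\rho\ge0$ fixed. There are constants $c,C>0$ such that, for small $\epsilon$,*

$$
c\,\epsilon\le\mathcal E(\epsilon)\le C\epsilon .
$$

*The upper bound is attained by the white-noise equation with a continuous density and $P(\theta)=0$.*

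*Proof.* The upper bound is (17). For the lower bound, note that $a=b=h/\sqrt2$ and $Qy=e^{-\rho}y$. Insert (10) into (17) and use the invariance of $\mu$:

$$
T=\int_r^\theta H+\frac{\epsilon}{\sqrt2}\big[H(\theta)h(\theta)-e^{-\rho}H(r)h(r)\big]\cdot\mu(y)+O(\epsilon^2).\tag{28}
$$

We first identify the limit of $\mu(y)$. By Lemma 3, $K_{\theta-\epsilon L,\theta}\,y_i$ differs from its value at $y=0$ by $O(e^{-\kappa L})$ in $\mathcal B$. Factoring $\Pi$ through the level $\theta-\epsilon L$ shows that $\mu(y_i)$ differs from that value by $O(e^{-\kappa L})$ as well. Use (8) and then let $L\to\infty$. This gives

$$
\mu(y)\to\lim_{x\to-\infty}\mathbb E_{x,0}Y_\sigma ,
$$

where the expectation refers to the frozen system at $\theta$.

Let $n(\theta)=h(\theta)/|h(\theta)|$. In the frozen system, the component of $Y$ orthogonal to $n$ is centered and independent of $X$. The parallel component is a standard scalar Ornstein-Uhlenbeck process, and $|h(\theta)|$ only rescales $x$. Hence $\mu(y)\to c_*n(\theta)$, with $c_*$ independent of $\theta$.

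By Bulinskaya's lemma, each frozen exit law gives probability one to $n\cdot y>0$. These laws converge in total variation by Lemma 3, so $c_*>0$.

The products $Hh$ and the vector $n$ are invariant under changes of the voltage variable, and (9) holds in every such variable. We may therefore return to the original voltage. For fixed $r',r''$, equations (26) and (28) give

$$
\frac\Delta\epsilon\to-\frac{c_*e^{-\rho}}{\sqrt2}\big[H(r')l(r')-H(r'')l(r'')\big],\qquad
l(r)=h(r)\cdot\big(n(\theta_2)-n(\theta_1)\big).
$$

It remains to show that $Hl$ is not constant on $[r_1,r_2]$.

Because $E_E\ne E_I$, the map $h$ traces a straight line that misses the origin. So $D>0$ on $\mathbb R$ and $|h|$ is strictly convex. The affine function $l$ has slope $|h|'(\theta_2)-|h|'(\theta_1)>0$.

Suppose that $Hl$ equals a constant $k$ on $[r_1,r_2]$. Then $k\ne0$, since $H>0$. Substituting $H=k/l$ in (9) gives the polynomial identity

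$$
-kDl'+k(W+D'/2)\,l=l^2 .
$$

At the real root of $l$ this reads $kDl'=0$, which is impossible. Hence some pair $r',r''$ has $|\Delta|\ge c\epsilon$, and the bound $\mathcal E\ge|\Delta|/4$ completes the proof. ∎

## V. NMDA Integrate-and-Fire

The second model of [2] divides the excitation between AMPA and NMDA channels, in proportions $1-\alpha$ and $\alpha$. The NMDA channel is gated by

$$
s(V)=\big(1+Me^{-\beta V}\big)^{-1},\qquad M,\beta>0 .
$$

Let $0<\alpha<1$ and $\theta_2<E_E$, and let all three noise amplitudes be positive. The gate and all its derivatives decay exponentially as $V\to-\infty$, so they remain bounded in the variable used in (27). The AMPA channel keeps $D$ bounded below, and the drift again has a positive limit. Assumption 1 follows.

The NMDA coefficient does not vanish on $I$. Fix $\tau_r>0$, and let the three synaptic times tend to zero in fixed ratios, with $\tau_N$ strictly the longest. Theorem 1 gives

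$$
\mathcal E=\exp\left[-(1+o(1))\int_{r_2}^{\theta_1}\sqrt{\frac{2}{\tau_N\,(h_A^2+h_N^2+h_I^2)}}\;dV\right].
$$

The exponent combines the longest time constant with the total noise intensity. An arbitrarily small fixed NMDA fraction therefore determines which time constant appears in it, even when the fast channels supply almost all the noise.

## VI. Conclusion

We determined how far the transfer function of [2] can be improved, for fast Gaussian synapses, by changing its coefficients and its local boundary conditions. With a fixed positive refractory period, the improvement anticipated there exists and goes beyond every power of the synaptic time. When the slowest channel is unique and nondegenerate, it stops at the exponent (5). The obstruction is that the noise at threshold retains information about the starting voltage over a distance $\sqrt{\tau_1D}$. With a short refractory period, two linear channels with equal time constants already force an error of order $\sqrt{\tau_1}$.

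This distance need not be small in practice. For the linear model of [2] with $w_E=0.1$, $w_I=0.4$, input rate $5$ Hz and $\tau_E=5$ ms, it is about $9$ mV at $V=-55$ mV. Reset and threshold are $10$ mV apart in that model. The comparison is only indicative, because our theorems are asymptotic.

The optimal boundary functions were constructed from exact passage times, and we have no closed form for them. We have not treated ties for the longest time constant in Theorem 1(b), unequal time constants in Theorem 2, or the error of the diffusion approximation itself. Where our lower bounds apply, a more accurate method must retain additional variables, or couple threshold and reset in a way that (3) does not allow.
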